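\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\KNM}{\mathcal{K}_{\mathrm{NM}}}
\newcommand{\seeapp}[1]{\noindent\emph{\textbf{Proof:}} See Appendix #1.\hfill$\blacksquare$}

\title{On the weak interconnection regime in decentralized epidemic management: counterexamples and a short proof for small epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindamulage De Silva, Lasaulce and Mor\u{a}rescu introduced a game in which each region of a networked SIR epidemic picks a constant level of social distancing. Their main theorem gives conditions under which every cost is quasi-convex in the player's own action, so that a pure Nash equilibrium exists. We show that this theorem is false as stated: its hypotheses allow a two-region game with no pure equilibrium. We then prove its conclusion under the same hypotheses and one more, an explicit upper bound on the size of the epidemic. The proof rests on a positivity lemma and one application of the Cauchy--Schwarz inequality. The added bound is sufficient; we do not claim that it is sharp.
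\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{uring} the Covid-19 pandemic, distancing rules were often set locally, although infections cross borders. Lindamulage De Silva, Lasaulce and Mor\u{a}rescu \cite{source} model this situation by a one-shot game on a networked Susceptible-Infected-Recovered (SIR) system. They measure the cost of decentralization at a pure Nash equilibrium (NE). Its existence comes from their main result, \cite[Theorem 1]{source}, which asserts that the game is in a Weak Interconnection Regime (\textbf{WIR}) where all costs are individually quasi-convex. We set out to simplify the proof of that theorem. No proof at full strength is possible, because the statement is false. What we prove instead is a corrected version with one additional hypothesis.

The difficulty is that the health cost is the exact size of a nonlinear epidemic at a finite time. Related works treat other quantities. The later game \cite{opinion} measures health losses by reproduction numbers, and \cite{ogura} optimizes a linear upper bound on an SIR process. Convexity in the curing rates is examined in \cite{vm} for the steady state of a Susceptible-Infected-Susceptible network. The game in \cite{zhang} uses exact SIR final sizes, but its players are infinitesimal. We know of no earlier correction of \cite[Theorem 1]{source}.

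Our tools are classical. Writing an epidemic as an integral equation goes back to Kermack and McKendrick \cite{km}. Comparison arguments for monotonicity are standard; see \cite{cp} for one in a single SIR population. The inequality that we propagate through the network is the differential form of exp-concavity, a notion from online learning \cite{cbl}. The contributions are the following.

$\bullet$ We disprove \cite[Theorem 1]{source} by a second-order Taylor expansion. A further example, with two very different recovery rates, satisfies its hypotheses and has no pure NE.

$\bullet$ We prove the conclusion of that theorem when the epidemic also satisfies an explicit smallness bound. The proof needs no implicit function theorem, matrix inverse or Neumann series, and uses no result of \cite{source}.

Sec.~II recalls the model. Sec.~III states the counterexamples and the corrected theorem, and Sec.~IV evaluates the added bound on an example. The proofs are in the Appendix.

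\section{Problem statement}

The model is that of \cite{source}. The regions are indexed by $\mathcal K=\{1,\dots,K\}$, with $K>1$.

\subsection{Epidemic Model}

Region $k$ applies a constant action $u_k\in\mathcal U_k=[U_k^{\min},U_k^{\max}]\subset[0,1)$ during $[0,T]$, where $T>0$. We write
\[
v_k=1-u_k,\qquad \bar v_k=1-U_k^{\min},\qquad u_{\min}=(U_1^{\min},\dots,U_K^{\min}).
\]
Given transmission rates $\beta_{k\ell}\ge0$ and recovery rates $\gamma_k>0$, the susceptible, infected and recovered fractions sum to one and obey
\begin{equation}\label{sir}
\dot s_k=-v_ks_k\sum_{\ell}\beta_{k\ell}i_\ell,\qquad
\dot i_k=-\dot s_k-\gamma_ki_k,\qquad
\dot r_k=\gamma_ki_k,
\end{equation}
with initial values $s_k^0>0$ and $i_k^0\ge0$. The solution is smooth in $(t,u)$, each $i_k$ is nonnegative, and each $s_k$ is positive and non-increasing in $t$. We put $\rho_{k\ell}=\beta_{k\ell}/\gamma_\ell$ and $x^0=s^0+i^0$.

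\subsection{Game Model}

In the game $\mathcal G$, Player $k$ chooses $u_k\in\mathcal U_k$ to minimize
\[
J_k(u)=a_ku_k+b_ku_k^2+c_k\big[s_k^0-s_k(T,u)\big],\qquad a_k,b_k,c_k\ge0.
\]
A pure NE is a profile at which no player can lower its cost by changing only its own action. The set $\KNM$ consists of the players $k$ for which $J_k(\cdot,u_{-k})$ is non-monotone for some profile $u_{-k}$ of the others.

\section{Nash equilibrium analysis}

The game is in the \textbf{WIR} if $J_k(\cdot,u_{-k})$ is quasi-convex on $\mathcal U_k$ for all $k$ and $u_{-k}$. The definition in \cite{source} also asks that the cross rates $\beta_{k\ell}$, $\ell\ne k$, admit some upper bound $\nu_{\beta,k}>0$, which is automatic. The regime matters because of the following case of the Debreu--Fan--Glicksberg theorem \cite[Theorem 50]{lt}.

\begin{prop}\label{dfg}
A game with finitely many players, nonempty compact intervals of actions, and continuous costs that are quasi-convex in the player's own action has a pure NE.
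\end{prop}

The working assumption of \cite{source} is the following.

\begin{ass}\label{ass}
(i) The matrix $(\beta_{k\ell})$ is non-singular. (ii) All $s_k(t,u)$ are positive. (iii) $v_ks_k(t,u)\sum_\ell\rho_{k\ell}\le1$ for all $k$, $u$ and $t\ge0$.
\end{ass}

Condition (ii) always holds, and Condition (iii) is equivalent to $\bar v_ks_k^0\sum_\ell\rho_{k\ell}\le1$ for all $k$. Theorem 1 of \cite{source} claims that $\mathcal G$ is in the \textbf{WIR} whenever Assumption~\ref{ass} holds and every $k\in\KNM$ satisfies
\begin{equation}\label{half}
\bar v_k\,\rho_{kk}\,s_k(T,u_{\min})\ge\tfrac12 .
\end{equation}

\subsection{Counterexamples}

The claim fails however weak the interconnection is.

\begin{prop}\label{short}
Let $K=2$, $\gamma_k=1$, $\beta_{kk}=4$, $\beta_{12}=\beta_{21}\in[0,\frac14]$, $s_k^0=0.2$, $i_k^0=0.8$ and $\mathcal U_k=[0.1,0.9]$. For every sufficiently small $T>0$, Assumption~\ref{ass} holds, both players satisfy \eqref{half}, and there are weights for which $\mathcal G$ is not in the \textbf{WIR}.
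\end{prop}
\seeapp{A}

The existence of a pure NE, which the claim was meant to secure, can fail as well.

\begin{thm}\label{none}
Let $K=2$, $\mathcal U_1=\mathcal U_2=[0.42,0.43]$, and
\[
\gamma=(1,\varepsilon),\quad
(\rho_{k\ell})=\begin{pmatrix}2&0.02\\1.6&15\end{pmatrix},\quad
s^0=(0.85,\,0.1),\quad i^0=(0.15,\,0.9).
\]
Let $T$ be sufficiently large, and then $\varepsilon>0$ sufficiently small. Then Assumption~\ref{ass} holds, both players satisfy \eqref{half}, and there are weights for which $\mathcal G$ has no pure NE.
\end{thm}
\seeapp{B}

\textit{Remark.} The argument in \cite{source} starts from a correct identity $F(u,s(T,u),i(T,u))=0$, which gives $K$ equations for $2K$ functions of $u$. It differentiates this identity first as if $i(T,u)$ were constant, and then as if $s(T,u)$ were constant. Neither step is valid.

\subsection{Existence}

We replace that identity by a closed equation for $s$. Products, quotients and inequalities of vectors are taken componentwise, and $e_k$ is the $k$th unit vector. For a fixed profile $u$ and a continuous $f:[0,T]\to\mathbb R^K$, let
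\[
(Lf)_j(t)=v_j\sum_\ell\beta_{j\ell}\int_0^te^{-\gamma_\ell(t-\tau)}f_\ell(\tau)\,d\tau .
\]
By \eqref{sir}, the function $I_\ell(t)=\int_0^ti_\ell$ solves $\dot I_\ell+\gamma_\ell I_\ell=x_\ell^0-s_\ell$, and $\ln(s_j^0/s_j)=v_j\sum_\ell\beta_{j\ell}I_\ell$. Hence
\begin{equation}\label{volterra}
s=s^0e^{-y},\qquad y=L(x^0-s)\ge0 .
\end{equation}
Fix a player $k$ and set $P=-v_k\,\partial s/\partial v_k$ and $Q=-v_k^2\,\partial^2s/\partial v_k^2$. Row $k$ of $L$ is proportional to $v_k$, and the other rows do not depend on $v_k$. Differentiating \eqref{volterra} once and twice therefore gives
\begin{equation}\label{PQ}
P=s\,(y_ke_k+LP),\qquad
Q=s\,(2me_k+LQ)-P^2/s,\qquad\text{where } m=(LP)_k .
\end{equation}
We want $Q_k\ge0$. The following lemma requires neither Assumption~\ref{ass} nor \eqref{half}.

\begin{lem}\label{pos}
If $f$ is continuous and $f\ge s\,Lf$ on $[0,T]$, then $f\ge0$. Consequently $P\ge0$, and $s(t,u)\ge s(T,u_{\min})$ for all $u$ and $t\le T$.
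\end{lem}
\seeapp{C}

Call $\mu\in(0,\infty)^K$ a \emph{margin} if
\begin{equation}\label{margin}
\bar v_j\sum_\ell\rho_{j\ell}\,(1-e^{-\gamma_\ell T})\,\mu_\ell\le\frac{\mu_j}{\mu_j+s_j^0}\qquad\text{for all } j .
\end{equation}
Condition (iii) always provides one. Indeed, it yields a number $\theta\in(0,1)$, for instance $1-e^{-T\max_\ell\gamma_\ell}$, such that
\begin{equation}\label{theta}
\bar v_js_j^0\sum_\ell\rho_{j\ell}\,(1-e^{-\gamma_\ell T})\le\theta\qquad\text{for all } j .
\end{equation}
With $s_*=\min_js_j^0$, the constant vector $\mu_j=(1-\theta)s_*/\theta$ satisfies $\theta(\mu_j+s_j^0)\le s_j^0$, so it is a margin.

Let $X_\ell=x_\ell^0-s_\ell(T,u_{\min})$. This is the fraction of Region $\ell$ that is infected at some time of the phase under the mildest measures. The corrected theorem bounds these fractions.

\begin{thm}\label{main}
Suppose that every $k\in\KNM$ satisfies \eqref{half} and, for some margin $\mu$,
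\begin{equation}\label{small}
\eta_k:=2\bar v_k\sum_\ell\beta_{k\ell}\Big(\frac1{\gamma_k}+\frac1{\gamma_\ell}\Big)X_\ell\ \le\ \frac{\mu_k}{\mu_k+s_k^0}.
\end{equation}
Then $J_k$ is convex in $u_k$ for these players, $\mathcal G$ is in the \textbf{WIR}, and $\mathcal G$ has a pure NE.
\end{thm}
\seeapp{D}

The obstacle in \eqref{PQ} is the negative term $-P^2/s$. We overcome it by proving the stronger inequality $Q\ge P^2/\mu$, which says that every $e^{s_j/\mu_j}$ is concave in $u_k$. By Cauchy--Schwarz this inequality passes through $L$ with enough gain to absorb the negative term.

Like \eqref{half}, condition \eqref{small} involves only the trajectory for $u_{\min}$. It also follows from a bound on the initial data.

\begin{cor}\label{seed}
Suppose that Condition (iii) holds and that every $k\in\KNM$ satisfies \eqref{half}. Let $\theta\in(0,1)$ satisfy \eqref{theta}, and let $\kappa=\max_\ell\gamma_\ell/\min_\ell\gamma_\ell$. If
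\[
\max_\ell i_\ell^0\le\frac{(1-\theta)^2s_*}{2(1+\kappa)},
\]
then $\mathcal G$ is in the \textbf{WIR} and has a pure NE.
\end{cor}
\seeapp{E}

\section{Numerical illustration}

Consider any number of regions with a common recovery rate and, for all $k$,
\[
s_k^0=0.9,\qquad i_k^0\le0.02,\qquad \bar v_ks_k^0\rho_{kk}=0.6,\qquad \bar v_ks_k^0\sum_{\ell\ne k}\rho_{k\ell}\le0.1 .
\]
We may take $\theta=0.7$ for every $T$, and the threshold in Corollary~\ref{seed} is $0.02025$. Appendix E gives $X_k\le0.02/0.3<0.07$. Thus $s_k(T,u_{\min})>0.83$, and the left side of \eqref{half} exceeds $0.55$. A pure NE therefore exists for every horizon and all weights.

The threshold shrinks as $\theta$ approaches one. We make no claim, positive or negative, about the Covid-19 scenario of \cite[Table I]{source}, where Condition (iii) is nearly or exactly tight and two regions start with $10\%$ and $20\%$ infected.

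\section{Conclusion}

The hypotheses of \cite[Theorem 1]{source} guarantee neither quasi-convex costs nor a pure NE, since the depletion of susceptibles can make the health loss concave. Adding the bound \eqref{small} restores both conclusions, with a short proof that does not need the transmission matrix to be non-singular. We have not determined the best such bound, nor whether it must deteriorate as the margin vanishes.

\section*{Appendix}

\subsection*{A. Proof of Proposition \ref{short}}

Assumption~\ref{ass} holds because $(\beta_{k\ell})$ has positive determinant and $0.9\cdot0.2\cdot4.25<1$. As $T\to0$, the left side of \eqref{half} tends to $0.72$.

Let $h=\sum_\ell\beta_{1\ell}i_\ell^0\ge3.2$. By \eqref{sir}, $\dot s_1(0)=-v_1s_1^0h$, and $\ddot s_1(0)$ equals $v_1^2s_1^0h(h-\beta_{11}s_1^0)$ plus a term linear in $v_1$. So, uniformly in $u$,
\[
\frac{\partial s_1}{\partial u_1}(T,u)=0.2\,hT+O(T^2),\qquad
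\frac{\partial^2s_1}{\partial u_1^2}(T,u)=0.2\,h(h-0.8)\,T^2+O(T^3).
\]
For small $T$, the function $s_1(T,\cdot,u_2)$ is thus increasing and strictly convex. Fix $u_2$, take $b_1=0$ and $c_1=1$, and let $a_1>0$ be the slope of the chord of this function over $\mathcal U_1$. Then $J_1(\cdot,u_2)$ takes the same value at both endpoints and larger values between them. It is not quasi-convex.\hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{none}}

We reduce the game to matching pennies. Assumption~\ref{ass} holds for every $\varepsilon>0$, since $\det(\rho_{k\ell})\ne0$, $0.58\cdot0.85\cdot2.02<1$ and $0.58\cdot0.1\cdot16.6<1$. As $r(0)=0$, system \eqref{sir} becomes
\begin{equation}\label{rsys}
\dot r_k=\gamma_k(1-s_k-r_k),\qquad s_k=s_k^0\exp\Big(-v_k\sum_\ell\rho_{k\ell}r_\ell\Big).
\end{equation}
Its solution is smooth in $(t,v,\varepsilon)$, including at $\varepsilon=0$.

We use an elementary fact. If $\dot\phi=-p\phi+q$, where $p\ge p_0>0$ and $p,q$ are bounded and converge as $t\to\infty$, then $\phi\to\lim q/\lim p$. For a fixed initial value, the convergence is uniform in any parameter in which these hypotheses are uniform.

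\emph{Step 1: the case $\varepsilon=0$.} Here $r_2=0$. Write $\lambda=2v_1\in[1.14,1.16]$, $\sigma=\lambda s_1$ and $z=1.6\,v_2r_1$, so that
\[
\dot r_1=1-0.85e^{-\lambda r_1}-r_1,\qquad s_1=0.85e^{-\lambda r_1},\qquad s_2=0.1e^{-z}.
\]
The right side of the first equation is positive at $r_1=0$ and has derivative $\sigma-1\le-0.014$ for $r_1\ge0$. Hence $r_1$ converges to its unique positive zero, uniformly in $\lambda$. By the fact above, applied to the variational equations, the first two $\lambda$-derivatives of $r_1$ converge uniformly too. In the rest of this step, all symbols denote limits as $t\to\infty$.

We have $r_1=1-s_1$, so $\sigma e^{-\sigma}=0.85\lambda e^{-\lambda}\in[0.309,0.310]$. Since $\sigma<1$, $0.5e^{-0.5}<0.304$ and $0.55e^{-0.55}>0.317$, it follows that
\[
0.5<\sigma<0.55,\qquad 0.517<r_1=1-\sigma/\lambda<0.569,\qquad 0.47<z<0.53 .
\]
Both players satisfy \eqref{half} strictly, as $\sigma>0.5$ and $0.87e^{-0.53}>0.51$. With primes denoting $\lambda$-derivatives, differentiation of $s_1=0.85e^{-\lambda(1-s_1)}$ gives
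\begin{equation}\label{der}
r_1'=-s_1'=\frac{s_1r_1}{1-\sigma},\qquad
\sigma'=\frac{s_1(1-\lambda)}{1-\sigma},\qquad
s_1''=\frac{s_1r_1(\lambda-3\sigma+2\sigma^2)}{\lambda(1-\sigma)^3}.
\end{equation}
Here $s_1''>0$, because $3\sigma-2\sigma^2\le9/8<\lambda$. Also, $\partial s_2/\partial v_2=-0.1ze^{-z}/v_2$ has a negative $\lambda$-derivative, because $z'>0$ and $z<1$. Therefore
\begin{equation}\label{signs}
\frac{\partial s_k}{\partial u_k}>0,\quad \frac{\partial^2s_k}{\partial u_k^2}>0\quad(k=1,2),\qquad
\frac{\partial^2s_2}{\partial u_1\partial u_2}<0 .
\end{equation}
By uniform convergence and continuity, \eqref{half} and \eqref{signs} hold at every large time $T$, for all $u$, once $\varepsilon$ is small enough.

\emph{Step 2: the effect of Player 2 on Player 1.} Let $\phi$ and $\psi$ be the $\varepsilon$-derivatives of $r_1$ and $r_2$ at $\varepsilon=0$. By \eqref{rsys}, at each time $t$,
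\[
\dot\psi=1-s_2,\qquad \dot\phi=-(1-\sigma)\phi+0.01\,\sigma\psi,\qquad
\partial_\varepsilon s_1=-\sigma(\phi+0.01\psi).
\]
Apply the elementary fact to $\phi/(1+t)$. In terms of the limits of Step 1, we obtain
\[
\lim_{t\to\infty}\frac{\partial_\varepsilon s_1}{t}=H:=-\frac{0.01\,\sigma(1-s_2)}{1-\sigma},\qquad
\frac{\partial H}{\partial v_2}=-\frac{0.001}{v_2}\cdot\frac{\sigma ze^{-z}}{1-\sigma}.
\]
By \eqref{der},
\[
\Big(\ln\frac{\sigma ze^{-z}}{1-\sigma}\Big)'=\frac{1-\lambda+(1-z)\sigma(1-\sigma)}{\lambda(1-\sigma)^2}<0,
\]
since the numerator is at most $-0.14+0.53/4$. Thus $\partial^2H/\partial u_1\partial u_2>0$. For a smooth function $f$ of $u$, let
\[
\Delta f=f(0.43,0.43)-f(0.43,0.42)-f(0.42,0.43)+f(0.42,0.42),
\]
which is the integral of its mixed derivative over $\mathcal U_1\times\mathcal U_2$. At $\varepsilon=0$ we have $\Delta s_1(T,\cdot)=0$, since $s_1$ does not depend on $u_2$. For large $T$ its $\varepsilon$-derivative there is positive, because $\Delta H>0$. Hence $\Delta s_1(T,\cdot)>0$ for small $\varepsilon>0$, whereas $\Delta s_2(T,\cdot)<0$ by \eqref{signs}.

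\emph{Step 3: the weights.} Take $b_k=0$ and $c_k=1$. By \eqref{signs}, each $J_k$ is strictly concave in $u_k$, so best responses are endpoints. Let $g_k(u_{-k})>0$ be the slope of the chord of $u_k\mapsto s_k(T,u)$ over $\mathcal U_k$. The unique best response is $0.43$ if $g_k>a_k$, and $0.42$ if $g_k<a_k$. Step 2 gives $g_1(0.43)>g_1(0.42)$ and $g_2(0.43)<g_2(0.42)$. Choose $a_k=\frac12[g_k(0.42)+g_k(0.43)]$. At a pure NE, both actions would be endpoints, Player 1 would match Player 2, and Player 2 would differ from Player 1. This is impossible.\hfill$\blacksquare$

\subsection*{C. Proof of Lemma \ref{pos}}

The kernel of $L$ is bounded and nonnegative, and $0<s\le1$. So $n(t)=\max_j\max\{-f_j(t),0\}$ satisfies $n(t)\le C\int_0^tn$ for some constant $C$, and Gronwall's inequality gives $n=0$. By \eqref{PQ}, this applies to $f=P$, for every player. Thus $s$ is non-decreasing in each action, and $s(t,u)\ge s(T,u)\ge s(T,u_{\min})$.\hfill$\blacksquare$

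\subsection*{D. Proof of Theorem \ref{main}}

Fix $k\in\KNM$ and a profile $u$. Put $w=1+s/\mu$ and $f=Q-P^2/\mu$. By \eqref{margin}, $L\mu\le1/w$ on $[0,T]$. The Cauchy--Schwarz inequality $(LP)^2\le L\mu\cdot L(P^2/\mu)$ then gives $L(P^2/\mu)\ge w\,(LP)^2$. Using both equations in \eqref{PQ},
\begin{equation}\label{key}
\frac{f-s\,Lf}{s}=2me_k+L(P^2/\mu)-w\,(y_ke_k+LP)^2\ \ge\ \big[2m-w_k(y_k^2+2my_k)\big]e_k .
\end{equation}

It remains to show that the bracket is nonnegative. Let
\[
\alpha=\frac{v_k}{\bar v_k}\le1,\qquad
A=\frac{\bar v_k}{\gamma_k}\sum_\ell\beta_{k\ell}X_\ell,\qquad
B=\bar v_k\sum_\ell\rho_{k\ell}X_\ell,
\]
so that $\eta_k=2(A+B)$. Lemma~\ref{pos} gives $i\le x^0-s\le X$. Hence $\dot y_k=v_k\sum_\ell\beta_{k\ell}i_\ell\le\alpha\gamma_kA$, and $y_k\le\alpha B$ by \eqref{volterra}. Lemma~\ref{pos} and \eqref{half} also give $v_k\beta_{kk}s_k\ge\alpha\gamma_k/2$. Since $P\ge0$ and $P_k\ge s_ky_k$, keeping only the term $\ell=k$ in $m=(LP)_k$ yields
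\[
m(t)\ge\frac{\alpha\gamma_k}{2}\int_0^te^{-\gamma_k(t-\tau)}y_k\,d\tau .
\]
As $y_k(0)=0$, it follows that
\[
y_k(t)^2=\int_0^te^{-\gamma_k(t-\tau)}\,y_k\,(2\dot y_k+\gamma_ky_k)\,d\tau\le(4A+2B)\,m(t).
\]
Thus $y_k^2+2my_k\le2\eta_km$. Since $w_k\eta_k\le1$ by \eqref{small}, the bracket in \eqref{key} is nonnegative.

Lemma~\ref{pos} now gives $f\ge0$, so $Q_k(T)\ge0$ at every profile, and $J_k$ is convex in $u_k$. The costs of players outside $\KNM$ are monotone in their own actions, hence quasi-convex. So $\mathcal G$ is in the \textbf{WIR}, and Proposition~\ref{dfg} provides a pure NE.\hfill$\blacksquare$

\subsection*{E. Proof of Corollary \ref{seed}}

By \eqref{volterra} at $u_{\min}$, the inequality $1-e^{-y}\le y$, and \eqref{theta}, we have $X_j\le i_j^0+\theta\max_\ell X_\ell$. Hence $\max_\ell X_\ell\le\max_\ell i_\ell^0/(1-\theta)$. With Condition (iii) and the margin $\mu_j=(1-\theta)s_*/\theta$,
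\[
\eta_k\le\frac{2(1+\kappa)}{s_k^0}\max_\ell X_\ell
\le\frac{(1-\theta)s_*}{s_k^0}
\le\frac{(1-\theta)s_*}{(1-\theta)s_*+\theta s_k^0}
=\frac{\mu_k}{\mu_k+s_k^0}.
\]
So Theorem~\ref{main} applies.\hfill$\blacksquare$

\end{document}
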